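# Necessary and Sufficient Conditions for Nonempty Compact Solution Sets of Pseudoinvex Multiobjective Problems with an Arbitrary Kernel

Claude

*Autonomous unpublished manuscript*

We consider finitely many locally Lipschitz objectives on a locally compact epi-Lipschitz set $K\subset R^n$. They are pseudoinvex with respect to a common kernel tangent to $K$, which need not be affine or continuous. No coercivity is assumed. We prove that every compact component of the weakly efficient set dominates the whole feasible set, and that it has the same Čech cohomology as its intersection with the minimizer set of any one objective. If $K$ is convex, or merely connected and without holes, the weakly efficient set is nonempty and compact if and only if this is true of every subproblem with at most $n$ objectives. Every pattern of subproblems compatible with this rule occurs. Finally, each compact component contains a solution of the vector variational-like inequality for every variable ordering cone that contains the nonnegative orthant and satisfies the usual closed graph condition. For invex objectives these solutions are weakly efficient for the variable cone.

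## 1. Introduction

Nonemptiness and compactness of the weakly efficient set is a basic hypothesis in the stability analysis and numerical treatment of multiobjective problems. For convex problems on closed sets it is completely understood. The natural next class consists of the problems whose critical points are solutions, that is, the invex and pseudoinvex problems of [2–4].

In [5], Deng proved that a convex problem on a closed convex set has a nonempty compact weakly efficient set exactly when each objective has a nonempty compact set of minimizers. In [6], Flores-Bazán and Vera treated more general cones and a class of nonconvex problems on the real line. In [7], Daniilidis and Hadjisavvas showed that coercivity conditions are necessary for scalar pseudomonotone variational inequalities. Bounded components of solution sets were studied in [8] for strictly quasiconcave maximization and in [9, 10] for monotone vector variational inequalities. Recent results without convexity impose conditions at infinity [11, 12]. For a single invex function, sublevel sets are connected under additional assumptions [13], but the set of minimizers can be disconnected [14].

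In [1], Wu, Chen, and Zou allowed the ordering cone to depend on the point. They related critical points, weakly efficient solutions, and solutions of a vector variational-like inequality. They then derived nonemptiness and compactness from coercivity, for a kernel $\eta$ that is affine in its first argument. This last assumption makes the objectives convex (Remark 2.3).

We ask what the equivalence of critical points and solutions implies on its own. The usual convexity arguments are then unavailable: a compact solution set may, for instance, be a union of disjoint circles (Example 4.5). For locally Lipschitz objectives that are pseudoinvex with respect to an arbitrary common tangent kernel, on a locally compact epi-Lipschitz set $K\subset R^n$, we prove the following.

1. The weakly efficient set $E$ is nonempty and compact if and only if some compact set strictly dominates its complement. If $K$ is connected and has no holes, it is also equivalent that all subproblems with at most $n$ objectives have nonempty compact solution sets (Theorem 3.4).
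2. This rule is the only restriction on which subproblems have nonempty compact solution sets, even for smooth invex problems on $R^n$ (Theorem 3.5). In particular, the number $n$ is sharp.
3. Each compact component of $E$ has the cohomology of its intersection with the solution set of any subproblem (Theorem 4.2).
4. For every variable cone of the kind used in the existence theorems of [1], each compact component of $E$ contains critical points, and its cohomology injects into theirs (Theorem 4.3). For invex objectives these points are weakly efficient for that cone.

To our knowledge, no characterization of nonemptiness and compactness was previously known for this class.

## 2. Preliminaries

Let $\Delta$ be the unit simplex of $R^m$, with vertices $e_1,\dots,e_m$ and barycenter $b$. The letter $I$ denotes a nonempty subset of $\{1,\dots,m\}$, and $\Delta_I=\operatorname{co}\{e_i:i\in I\}$.

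The set $K\subset R^n$ is nonempty and locally compact. A vector $d$ is *hypertangent* to $K$ at $x\in K$ if there is $\rho>0$ such that $x'+td'\in K$ whenever $x'\in K$, $\|x'-x\|<\rho$, $\|d'-d\|<\rho$, and $0\le t<\rho$. We always assume that $K$ is *epi-Lipschitz*, meaning that the set $H_K(x)$ of hypertangent vectors is nonempty for every $x\in K$. Then $H_K(x)$ is the interior of the Clarke tangent cone $T_K(x)$, a closed convex cone [15, Section 2.4].

Open sets, closed convex sets with interior points, and sets defined by finitely many $C^1$ inequalities satisfying the Mangasarian–Fromovitz condition all qualify. We call $K$ *hole-free* if it is connected and $R^n\setminus\operatorname{int}K$ has no bounded component. A convex $K$ is hole-free.

The map $f=(f_1,\dots,f_m)$ is locally Lipschitz on an open set containing $K$. We write $\partial f_i$ for the Clarke gradient and put
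$$f_i^\circ(x;d)=\max_{\xi\in\partial f_i(x)}\langle\xi,d\rangle,\qquad f^\circ=(f_1^\circ,\dots,f_m^\circ).$$
We use the following facts from [15]. The map $\partial f_i$ is upper semicontinuous with nonempty compact convex values, and $0\in\partial f_i(x)$ at every unconstrained local minimum or maximum. The function $f_i^\circ$ is upper semicontinuous in $(x,d)$ and majorizes the upper Dini derivative.

A *kernel* is any map $\eta:K\times K\to R^n$ with $\eta(x,y)\in T_K(y)$. This is no restriction when $K$ is open. The problem under study is
$$\min_{x\in K}f(x).\tag{MOP}$$

*Definition 2.1.* A *cone map* $C$ assigns to each $x\in K$ a closed convex cone with $R^m_+\subset C(x)\ne R^m$, in such a way that $x\mapsto R^m\setminus(-\operatorname{int}C(x))$ has closed graph in $K\times R^m$. The weakly efficient set for $C$ is
$$E(C)=\{y\in K: f(x)-f(y)\notin-\operatorname{int}C(y)\text{ for all }x\in K\}.$$
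For the constant cone $C_I=\{w:w_i\ge0\text{ for }i\in I\}$ we write $E_I=E(C_I)$. This is the weakly efficient set of the *subproblem* with objectives $f_i$, $i\in I$. We put $E=E_{\{1,\dots,m\}}$.

Each $E_I$ is closed in $K$, and $E_I\subset E_{I'}$ when $I\subset I'$.

*Definition 2.2.* With respect to a kernel $\eta$, the map $f$ is

(i) *invex* if $f_i(x)-f_i(y)\ge f_i^\circ(y;\eta(x,y))$ for all $i,x,y$;

(ii) *pseudoinvex* if $f_i(x)<f_i(y)$ implies $f_i^\circ(y;\eta(x,y))<0$, for all $i,x,y$;

(iii) *$C$-pseudoinvex* if $f(x)-f(y)\in-\operatorname{int}C(y)$ implies $f^\circ(y;\eta(x,y))\in-\operatorname{int}C(y)$, for all $x,y$.

An invex map is pseudoinvex, and it is $C$-pseudoinvex for every cone map $C$. A pseudoinvex map is $C_I$-pseudoinvex for every $I$, and its subproblems are pseudoinvex.

*Remark 2.3.* The subinvexity used in [1] asks, at each $y$, for some $\zeta$ with $f_i(x)-f_i(y)\ge\langle\zeta,\eta(x,y)\rangle$ for all $x$. If $\eta(\cdot,y)$ is affine and vanishes at $y$, this gives an affine minorant of $f_i$ that is exact at $y$. Hence $f_i$ is convex on the convex feasible set of [1]. If $\eta$ is unrestricted, the condition is empty: for $m=n$ it holds with $\eta(x,y)=f(x)-f(y)$ and $\zeta=e_i$. This is why we work with Clarke gradients.

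*Definition 2.4.* For $x\in K$ and a cone map $C$, let
$$\Theta(x)=\{\theta\in\Delta:\langle\theta,f^\circ(x;d)\rangle\ge0\text{ for all }d\in T_K(x)\},$$
$$\Lambda(x)=\{\lambda\in\Delta:\langle\lambda,w\rangle\ge0\text{ for all }w\in C(x)\}.$$
The set of *critical points* for $C$ is $S(C)=\{x\in K:\Theta(x)\cap\Lambda(x)\neq\emptyset\}$.

The set $\Lambda(x)$ is a base of the dual cone of $C(x)$. Thus $w\in-\operatorname{int}C(x)$ if and only if $\langle\lambda,w\rangle<0$ for all $\lambda\in\Lambda(x)$. For $C=C_I$ we have $\Lambda(x)=\Delta_I$.

**Lemma 2.5.** (i) *The maps $\Theta$ and $\Lambda$ have convex values and closed graphs. Hence $S(C)$ is closed in $K$.*

(ii) *A point $x\in K$ lies outside $S(C)$ if and only if $f^\circ(x;d)\in-\operatorname{int}C(x)$ for some $d\in H_K(x)$.*

(iii) *A vector $\theta\in\Delta$ lies in $\Theta(x)$ if and only if there are $\xi_i\in\partial f_i(x)$ such that $\sum_i\theta_i\xi_i$ lies in the dual cone $T_K(x)^*$.*

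*Proof.* By continuity in $d$, it suffices to test $d\in H_K(x)$ in the definition of $\Theta(x)$. Such a $d$ is hypertangent at all nearby points of $K$, so upper semicontinuity of $f_i^\circ$ shows that $\Theta$ has closed graph.

Let $x_k\to x$ in $K$ and $\lambda_k\in\Lambda(x_k)$ with $\lambda_k\to\lambda$. Each $w\in\operatorname{int}C(x)$ lies in $\operatorname{int}C(x_k)$ for large $k$, so $\langle\lambda,w\rangle\ge0$. Thus $\lambda\in\Lambda(x)$. Convexity of the values is clear.

Assertions (ii) and (iii) follow from the minimax theorem for continuous concave–convex functions on a product of convex sets, the first of which is compact [16]. Apply it to $\langle\lambda,f^\circ(x;d)\rangle$ on $\Lambda(x)\times H_K(x)$, and to $\langle\sum_i\theta_i\xi_i,d\rangle$ on $\prod_i\partial f_i(x)\times T_K(x)$. $\square$

*Definition 2.6.* A *block* is a nonempty compact subset of $E$ that is either open in $E$ or a connected component of $E$.

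Since $E$ is locally compact, the Šura-Bura theorem shows that every compact component is the intersection of a decreasing sequence of blocks open in $E$.

We write $\check H^*$ for Čech cohomology with integer coefficients [17]. It is *continuous*: $\check H^*(\bigcap_k X_k)=\varinjlim\check H^*(X_k)$ for a decreasing sequence of compact sets. The next lemma is a parametric form of the KKM argument, close to Dold's fixed point transfer [18].

**Lemma 2.7.** *Let $M$ be a nonempty compact metric space. Let $\theta,\lambda:M\times\Delta\to\Delta$ be continuous, with $\theta_i(a,\nu)=0<\lambda_i(a,\nu)$ whenever $\nu_i=0$. Then the projection from $Y=\{\theta=\lambda\}$ to $M$ induces an injection $\check H^*(M)\to\check H^*(Y)$. In particular, $Y\ne\emptyset$.*

*Proof.* The case $m=1$ is trivial. Put $X=M\times\Delta$ and $X_0=M\times\partial\Delta$, and let $p:X\to M$ be the projection. For $0\le t\le1$, the map
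$$G_t(a,\nu)=(1-t)(\theta-\lambda)(a,\nu)+t(\nu-b)$$
has a negative coordinate at each point of $X_0$.

Suppose that $p^*u$ vanishes on $Y$. Choose $\delta>0$ so small that $\|G_t\|\ge\delta$ on $X_0$ for all $t$, and that $p^*u$ vanishes on $V=\{\|G_0\|\le\delta\}$. Put $V'=\{\|G_0\|\ge\delta\}$. Let $B$ be the unit ball of the hyperplane $\sum_iw_i=0$, and let $\omega$ generate $\check H^{m-1}(B,\partial B)$. The maps $\widehat G_t=G_t/\max\{\delta,\|G_t\|\}$ form a homotopy $(X,X_0)\to(B,\partial B)$.

The class $p^*u$ comes from $\check H^*(X,V)$, and $\widehat G_0^*\omega$ comes from $\check H^*(X,V')$. Since $V\cup V'=X$, their product is zero in $\check H^*(X,X_0)$. But $\widehat G_0^*\omega=\widehat G_1^*\omega$ is the pullback of a generator of $\check H^{m-1}(\Delta,\partial\Delta)$. The cross product with this generator is an isomorphism, so $u=0$. $\square$

The vector variational-like inequality (VVLI) for $C$ asks for $y\in K$ such that, for each $x\in K$, some $\xi_i\in\partial f_i(y)$ satisfy
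$$(\langle\xi_1,\eta(x,y)\rangle,\dots,\langle\xi_m,\eta(x,y)\rangle)\notin-\operatorname{int}C(y).$$
Since $R^m_+\subset C(y)$, this is equivalent to
$$f^\circ(y;\eta(x,y))\notin-\operatorname{int}C(y)\quad\text{for all }x\in K.\tag{2.1}$$

## 3. Relationships between (MOP), Its Subproblems, and (VVLI)

We begin with a standard fact; compare [1, 4].

**Theorem 3.1.** *For every cone map, $E(C)\subset S(C)$, and every point of $S(C)$ solves (VVLI). If $f$ is $C$-pseudoinvex, the three sets coincide. If $f$ is pseudoinvex, then $E_I=S(C_I)$ for all $I$, and $S(C)\subset E$ for all $C$.*

*Proof.* If $y\notin S(C)$, take $d$ from Lemma 2.5(ii). For small $t>0$ we have $y+td\in K$ and $f(y+td)-f(y)\in-\operatorname{int}C(y)$, so $y\notin E(C)$.

If $\theta\in\Theta(y)\cap\Lambda(y)$, then $\langle\theta,f^\circ(y;\eta(x,y))\rangle\ge0$, which gives (2.1). Under $C$-pseudoinvexity, (2.1) implies $y\in E(C)$. The last assertion follows by taking $C=C_I$ and noting that $S(C)\subset S(R^m_+)$. $\square$

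Conversely, suppose that $E_I=S(C_I)$ for all $I$. Given $x,y$, let $I=\{i:f_i(x)<f_i(y)\}$. If this set is nonempty, take $\eta(x,y)$ from Lemma 2.5(ii) for $C_I$ at $y$; otherwise put $\eta(x,y)=0$. Then $f$ is pseudoinvex. So pseudoinvexity for some kernel says exactly that the critical points of each subproblem solve that subproblem.

For $z\in R^m$ and $x\in K$ put
$$\varphi(z,x)=\max_i\,(f_i(x)+z_i),\qquad J(z,x)=\{i:f_i(x)+z_i=\varphi(z,x)\}.$$

**Lemma 3.2.** *Let $f$ be pseudoinvex. The following are equivalent: $x$ is a local minimizer of $\varphi(z,\cdot)$ on $K$; $x\in E_{J(z,x)}$; $x$ is a global minimizer of $\varphi(z,\cdot)$ on $K$.*

*Proof.* Let $J=J(z,x)$. If $x\notin E_J$, Theorem 3.1 and Lemma 2.5(ii) give a hypertangent direction along which all $f_i$, $i\in J$, decrease. So $x$ is not a local minimizer. If $x\in E_J$, then each $y\in K$ has $f_i(y)\ge f_i(x)$ for some $i\in J$, and therefore $\varphi(z,y)\ge\varphi(z,x)$. $\square$

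The open-and-closed argument below parallels the one used in [9, 10] for weighted sums of monotone operators.

**Theorem 3.3.** *Let $f$ be pseudoinvex and let $A$ be a block. For every $z\in R^m$, the function $\varphi(z,\cdot)$ attains its minimum over $K$ at a point of $A$. Consequently:*

(i) *$f(K)\subset f(A)+R^m_+$;*

(ii) *for each $y\in K\setminus E$ there is $x\in A$ with $f_i(x)<f_i(y)$ for all $i$;*

(iii) *$A\cap E_I\neq\emptyset$ for every $I$.*

*Proof.* The first assertion passes to decreasing intersections of compact sets, so we may assume that $A$ is open in $E$. Choose a compact neighborhood $N$ of $A$ in $K$ with $N\cap E=A$. Let $N^\circ$ be its interior relative to $K$. The set
$$Z=\{z:\min_A\varphi(z,\cdot)\le\varphi(z,y)\text{ for all }y\in K\}$$
is closed, and it contains $-f(a)$ for each $a\in A$.

Let $z\in Z$. All minimizers of $\varphi(z,\cdot)$ lie in $E$, so $\varphi(z,\cdot)>\min_A\varphi(z,\cdot)$ on the compact set $N\setminus N^\circ$. The same holds for $z'$ near $z$. A minimizer of $\varphi(z',\cdot)$ on $N$ therefore lies in $N^\circ$. By Lemma 3.2 it is a global minimizer and belongs to $N\cap E=A$. Thus $Z$ is open, and $Z=R^m$.

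Taking $z=-f(y)$ gives (i) and (ii). By (i), a minimizer of $f_i$ on $A$ lies in $E_{\{i\}}$, which gives (iii). $\square$

That the boundary of a Pareto set comes from smaller subproblems is known for convex problems [19] and for smooth ones [20]. Step 1 of the next proof is a nonsmooth form of this fact.

**Theorem 3.4.** *Let $f$ be pseudoinvex. The following are equivalent:*

(a) *$E$ is nonempty and compact;*

(b) *there is a nonempty compact $D\subset K$ such that, for each $y\in K\setminus D$, some $x\in D$ satisfies $f_i(x)<f_i(y)$ for all $i$;*

(c) *$E_I$ is nonempty and compact whenever $|I|\le n+1$.*

*If $K$ is hole-free, in particular if it is convex, they are also equivalent to:*

(d) *$E_I$ is nonempty and compact whenever $|I|\le n$.*

*Proof.* Theorem 3.3 with $A=E$ shows that (a) implies (b), (c), and (d). Under (b), we have $E\subset D$, and a minimizer of $f_1$ on $D$ minimizes $f_1$ on $K$. This gives (a). Theorem 3.1, Lemma 2.5(iii), and Carathéodory's theorem give $E=\bigcup_{|I|\le n+1}E_I$, so (c) implies (a).

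It remains to deduce (c) from (d) when $K$ is hole-free. We may assume that $m=n+1$. The set $D=\bigcup_{|I|=n}E_I\subset E$ is nonempty and compact, and we must show that $E$ is compact.

If $n=1$, then $K$ is an interval, and every interior local extremum of $f_i$ lies in $E_{\{i\}}$. Hence $f_i$ is strictly increasing to the right of $E_{\{i\}}$ and strictly decreasing to its left. So $E\subset\operatorname{co}D$, as required. From now on let $n\ge2$.

*Step 1: $E\setminus D$ is open in $R^n$.* Let $x\in E\setminus D$, and take any $\xi_i\in\partial f_i(x)$ whose convex hull meets $T_K(x)^*$. Since $x\notin D$, the hull of any $n$ of these vectors misses $T_K(x)^*$. By Carathéodory's theorem, the $\xi_i$ are therefore the vertices of an $n$-simplex. The connected cone $T_K(x)^*$ meets this simplex but not its boundary, so it lies in the interior and equals $\{0\}$. Thus $0\in\operatorname{int}\operatorname{co}\{\xi_i\}$. Moreover, $0\in H_K(x)$, which means that $x\in\operatorname{int}K$.

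Take an open ball $U\subset K\setminus D$ about $x$. The set
$$\{(u,\xi_1,\dots,\xi_m):u\in U,\ \xi_i\in\partial f_i(u)\}$$
is connected, being the graph over $U$ of an upper semicontinuous map with nonempty compact convex values. Its subset on which $0\in\operatorname{co}\{\xi_i\}$ is nonempty and closed. That subset is also open, because there $0$ is interior to the simplex, by the preceding paragraph. So it is the whole graph, and $U\subset E$.

*Step 2: if $E$ is not compact, then $K$ is open and $K\setminus B\subset E\setminus D$ for some compact $B\subset K$.* By local compactness, there is a smooth function $\chi$ on $R^n$ such that $\chi=1$ on $D$ and $K\cap\operatorname{supp}\chi$ is compact. Let $r\in(0,1)$ be a regular value, and put
$$\Sigma=E\cap\{\chi=r\},\qquad V=E\cap\{\chi<r\}.$$
By Step 1, $\Sigma$ is a compact hypersurface without boundary in $\operatorname{int}K$, possibly empty. The set $V$ is open in $R^n$ and closed in $K\setminus\Sigma$.

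By the Jordan–Brouwer theorem, each of the finitely many components of $\Sigma$ bounds a compact domain. These domains lie in $\operatorname{int}K$, since all components of $R^n\setminus\operatorname{int}K$ are unbounded. Any two of them are nested or disjoint. Let $B$ be their union.

Since $E$ is not compact and $E\cap\{\chi\ge r\}$ is compact, $V\setminus B$ is nonempty. Each maximal domain has a connected outer collar in $K\setminus B$, which lies either in $V$ or outside $V$. Add to $V\setminus B$ those maximal domains whose collars lie in $V$. The resulting set is nonempty, open, and closed in $K$, so it equals $K$. Hence $K\setminus B\subset V$, and $K=B\cup V$ is open.

*Step 3: the situation of Step 2 is impossible.* Let $I=\{2,\dots,m\}$ and $y\in K\setminus B$. Then $y\notin E_I$. By Theorem 3.3(ii) for the subproblem $I$, there is $x\in E_I\subset B$ with $f_i(x)<f_i(y)$ for all $i\in I$. Since $y\in E$, it follows that $f_1(y)\le f_1(x)$.

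Thus $f_1$ attains its maximum over the open set $K$, at a point of $B$. There $0\in\partial f_1$, so this point also minimizes $f_1$. Hence $f_1$ is constant and $E_{\{1\}}=K$. A nonempty open set is not compact, so this contradicts (d). $\square$

The assumption on holes cannot be omitted. Take $K=R^n\setminus\{0\}$ and $f_i(x)=\|x-a_i\|^2$, where $a_1,\dots,a_{n+1}$ span a simplex with $0$ in its interior. Then (d) holds and (a) fails.

**Theorem 3.5.** *For a family $\mathcal F$ of nonempty subsets of $\{1,\dots,m\}$, the following are equivalent:*

(a) *$\mathcal F=\{I:E_I\text{ is nonempty and compact}\}$ for some pseudoinvex problem on a hole-free set $K\subset R^n$;*

(b) *a set $I$ belongs to $\mathcal F$ if and only if all its nonempty subsets with at most $n$ elements do;*

(c) *statement (a) holds with $K=R^n$ and a $C^\infty$ map $f$ that is invex with respect to a $C^\infty$ kernel.*

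*Proof.* Theorem 3.4, applied to subproblems, shows that (a) implies (b). Clearly (c) implies (a).

Assume (b). Let $J$ range over the minimal nonempty sets outside $\mathcal F$; then $|J|\le n$. Let $\lambda^J$ be the barycenter of $\Delta_J$, and put $X=\bigcup_{I\in\mathcal F}\Delta_I$. Since $\mathcal F$ is closed under taking nonempty subsets, $\lambda^J\notin X$.

We first find points $a_i\in R^{n-1}$ and smooth functions $h_i$ on $R^{n-1}$, constant outside a compact set, with the following property. Writing $a(\lambda)=\sum_i\lambda_ia_i$ and $h_\lambda=\sum_i\lambda_ih_i$, we require
$$h_\lambda(a(\lambda))\le-1\quad(\lambda\in X),\qquad h_{\lambda^J}(a(\lambda^J))=1\quad\text{for all }J.\tag{3.1}$$
For $n=1$, take $h_i=-1$ if $\{i\}\in\mathcal F$ and $h_i=1$ otherwise.

For $n\ge2$, choose the $a_i$ generically, so that any $n$ or fewer of them are affinely independent and the points $a(\lambda^J)$ are distinct. Then $\lambda^J$ is the only point of $\Delta_J$ with image $a(\lambda^J)$. By compactness of $X$, there are $\sigma>0$ and disjoint neighborhoods $U_J$ of the points $a(\lambda^J)$ such that
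$$\sum_{i\notin J}\lambda_i\ge\sigma\quad\text{whenever }\lambda\in X\text{ and }a(\lambda)\in U_J.$$
Take smooth $\chi_J\ge0$ with compact support in $U_J$ and $\chi_J(a(\lambda^J))=1$. Then (3.1) holds for
$$h_i=-1+2\sum_{J\ni i}\chi_J-\frac2\sigma\sum_{J\not\ni i}\chi_J.$$

On the slab $R^{n-1}\times[-1,1]$ define
$$g_i(u,t)=\|u-a_i\|^2+t^2-2\varepsilon t\,h_i(u).$$
For small $\varepsilon>0$ their Hessians are positive definite, so they are convex. The gradient of $\sum_i\lambda_ig_i$ vanishes exactly when
$$u=a(\lambda)+\varepsilon t\nabla h_\lambda(u),\qquad t=\varepsilon h_\lambda(u).$$
For small $\varepsilon$, the right-hand sides define a contraction of the slab, uniformly in $\lambda\in\Delta$. So there is a unique solution $x(\lambda)=(u(\lambda),t(\lambda))$, and it is continuous in $\lambda$. Moreover, $t(\lambda)/\varepsilon\to h_\lambda(a(\lambda))$ uniformly as $\varepsilon\to0$. By (3.1), we can fix $\varepsilon$ so that $\Omega=R^{n-1}\times(-1,0)$ contains $x(X)$ and none of the points $x(\lambda^J)$.

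By Theorem 3.1, the convex problem $g$ on $\Omega$ has $E_I=\Omega\cap x(\Delta_I)$. If $I\in\mathcal F$, this is the nonempty compact set $x(\Delta_I)$. If $I\notin\mathcal F$, then $I$ contains some $J$. So $E_I$ is a proper relatively open subset of the connected set $x(\Delta_I)$, and it cannot be both nonempty and compact.

Finally, let $\Phi:R^n\to\Omega$ be a diffeomorphism. As in [3], $f=g\circ\Phi$ is invex with respect to $\eta(x,y)=D\Phi(y)^{-1}(\Phi(x)-\Phi(y))$. Its solution sets are the preimages of those of $g$. $\square$

## 4. Existence of Weakly Efficient Solutions for Variable Cones

Throughout this section $f$ is pseudoinvex. Following Negishi's idea [21], we place the fixed point argument on a simplex of weights. The sets of minimizers attached to the weights need not be convex or acyclic. What replaces these properties is that approximate minimizers can be carried continuously from one weight to another.

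Let $A$ be a block that is open in $E$, and let $N$ and $N^\circ$ be as in the proof of Theorem 3.3. Fix $L>2m\max_{i,j}\max_N|f_i-f_j|$. On $\Delta\times N$ define the continuous function
$$g(\mu,x)=\varphi(L\mu,x)-\min_A\varphi(L\mu,\cdot).$$
By Theorem 3.3 and Lemma 3.2, $g\ge0$, and its zero set is
$$\Gamma=\{(\mu,x)\in\Delta\times A:x\in E_{J(L\mu,x)}\}.\tag{4.1}$$
Every $\mu\in\Delta$ has a coordinate at least $1/m$. So the choice of $L$ gives
$$\mu_i\le\frac1{2m}\ \Longrightarrow\ i\notin J(L\mu,x)\qquad(x\in N).\tag{4.2}$$

The following lemma is an approximate lifting property, in the spirit of [22].

**Lemma 4.1.** *For each $\varepsilon>0$ there is a continuous map $P:\Gamma\times\Delta\to N$ such that*
$$P(\mu,x,\mu)=x,\qquad g(\nu,P(\mu,x,\nu))\le\varepsilon.$$

*Proof.* Decreasing $\varepsilon$, we may assume that $g>2\varepsilon$ on $\Delta\times(N\setminus N^\circ)$. Let $Q$ be the compact set $\{\varepsilon/2\le g\le2\varepsilon\}$, and put
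$$\psi(\mu,x;d)=\max_{i\in J(L\mu,x)}f_i^\circ(x;d).$$
This function is upper semicontinuous, convex in $d$, and majorizes the upper Dini derivative of $\varphi(L\mu,\cdot)$.

Let $(\mu,x)\in Q$. Then $x\notin E_{J(L\mu,x)}$, so some $d\in H_K(x)$ has $\psi(\mu,x;d)<0$. The same $d$ works at nearby points of $Q$. A partition of unity yields a continuous field $d=d(\mu,x)\in H_K(x)$ on $Q$ with $\psi(\mu,x;d)<0$.

By compactness, there are $c,\tau>0$ with $c\tau\le\varepsilon$ such that $x+td\in N$ and $\psi(\mu,x+td;d)\le-c$ for $(\mu,x)\in Q$ and $0\le t\le\tau$. Hence
$$g(\mu,x+td)\le g(\mu,x)-ct.$$
Let $\beta:R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\varepsilon/2]$ and to $1$ on $[\varepsilon,\infty)$. Define $W(\mu,x)=x+\tau\beta(g(\mu,x))d(\mu,x)$ on $Q$, and $W(\mu,x)=x$ where $g\le\varepsilon/2$. Then $W$ is continuous, and
$$g(\mu,x)\le\varepsilon+c\tau\ \Longrightarrow\ g(\mu,W(\mu,x))\le\varepsilon.\tag{4.3}$$

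Fix an integer $q\ge2L/(c\tau)$. For $(\mu,x)\in\Gamma$ and $\nu\in\Delta$, put
$$\mu^k=\mu+\tfrac kq(\nu-\mu),\qquad x^0=x,\qquad x^k=W(\mu^k,x^{k-1})\quad(1\le k\le q).$$
We have $|g(\mu^k,\cdot)-g(\mu^{k-1},\cdot)|\le2L/q\le c\tau$. Induction and (4.3) show that each $x^k$ is defined and satisfies $g(\mu^k,x^k)\le\varepsilon$. The map $P(\mu,x,\nu)=x^q$ has the required properties. $\square$

**Theorem 4.2.** *Let $f$ be pseudoinvex and let $A$ be a block. For every $I$, the restriction $\check H^*(A)\to\check H^*(A\cap E_I)$ is an isomorphism.*

*Proof.* By continuity of $\check H^*$, we may assume that $A$ is open in $E$. Then $A\cap E_I$ is a block of the subproblem $I$. For $i\in I$, the restriction from $A$ to $A\cap E_{\{i\}}$ factors through $A\cap E_I$. So it suffices to prove the theorem for singletons, say $I=\{1\}$.

Put $M=A\cap E_{\{1\}}$. For $x\in A$ define $\mu(x)\in\Delta$ by
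$$\mu_i(x)=\frac1m+\frac1L\Big(\frac1m\sum_jf_j(x)-f_i(x)\Big).$$
Then $J(L\mu(x),x)=\{1,\dots,m\}$, so $(\mu(x),x)\in\Gamma$. Together with (4.1) and (4.2), this shows that the compact sets
$$N_\varepsilon=\{x\in N:\min_{\mu\in\Delta} g(\mu,x)\le\varepsilon\},\qquad M_\varepsilon=\{x\in N:g(e_1,x)\le\varepsilon\}$$
decrease to $A$ and $M$, respectively, as $\varepsilon\downarrow0$.

Given $\varepsilon$, take $P$ from Lemma 4.1 and define $r:A\to M_\varepsilon$ by $r(x)=P(\mu(x),x,e_1)$. Put $\mu^t(x)=(1-t)\mu(x)+te_1$. The homotopy $P(\mu(x),x,\mu^t(x))$ joins the inclusion of $A$ to $r$ within $N_\varepsilon$. For $x\in M$ we have $1\in J(L\mu^t(x),x)$, so $(\mu^t(x),x)\in\Gamma$. Hence $P(\mu^t(x),x,e_1)$ joins $r|_M$ to the inclusion of $M$ within $M_\varepsilon$.

A class $u$ on $M$ extends to a class $\tilde u$ on some $M_\varepsilon$, and then $r^*\tilde u$ restricts to $u$. This proves surjectivity.

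Let a class $u$ on $A$ vanish on $M$. For small $\varepsilon$, it extends to a class $\tilde u$ on $N_\varepsilon$ that vanishes on $M_\varepsilon$. Then $u=r^*(\tilde u|_{M_\varepsilon})=0$. $\square$

**Theorem 4.3.** *Let $f$ be pseudoinvex, let $A$ be a block, and let $C$ be any cone map. Then $A\cap S(C)$ is nonempty and compact, and the restriction*
$$\check H^*(A)\to\check H^*(A\cap S(C))$$
*is injective. The points of $A\cap S(C)$ solve (VVLI). If $f$ is also $C$-pseudoinvex, in particular if it is invex, they are weakly efficient for $C$.*

*Proof.* Compactness follows from Lemma 2.5, and the last two assertions follow from Theorem 3.1. For the rest, compactness and continuity of $\check H^*$ allow us to assume that $A$ is open in $E$. We keep the notation of the preceding proof and use approximate selections as in [23].

For $w=(\mu,x)\in\Gamma$, use (4.1) and Theorem 3.1 to choose
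$$\theta^w\in\Theta(x)\cap\Delta_{J(L\mu,x)},\qquad\lambda^w\in\Lambda(x).$$
For each integer $k\ge2m$, cover $\Gamma$ by finitely many open balls of radius $1/k$ with centers $w_j\in\Gamma$. These balls cover $\{g\le\varepsilon_k\}$ for some $\varepsilon_k\in(0,1/k)$. Let $(\beta_j)$ be a subordinate partition of unity on that set, and put
$$\theta^k=\sum_j\beta_j\theta^{w_j},\qquad\lambda^k=\Big(1-\frac1k\Big)\sum_j\beta_j\lambda^{w_j}+\frac bk.$$
If $\mu_i=0$ and $\beta_j(\mu,x)>0$, then the $i$th weight of $w_j$ is less than $1/(2m)$. By (4.2),
$$\theta_i^k(\mu,x)=0<\lambda_i^k(\mu,x)\quad\text{whenever }\mu_i=0.\tag{4.4}$$

Take $P_k$ from Lemma 4.1 for $\varepsilon_k$. On $M\times\Delta$ put $s_k(a,\nu)=P_k(e_1,a,\nu)$, and let
$$Y_k=\{(a,\nu):\theta^k(\nu,s_k(a,\nu))=\lambda^k(\nu,s_k(a,\nu))\}.$$
By (4.4) and Lemma 2.7, $Y_k$ is nonempty, and the projection $p_k:Y_k\to M$ is injective in cohomology.

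Let $(a_k,\nu_k)\in Y_k$ and $x_k=s_k(a_k,\nu_k)$. We claim that every cluster point $x$ of $(x_k)$ lies in $A\cap S(C)$. Along a subsequence, $(\nu_k,x_k)\to(\nu,x)\in\Gamma$, and the common value $\theta^k(\nu_k,x_k)=\lambda^k(\nu_k,x_k)$ tends to some $\theta$. The centers that contribute to this value tend to $(\nu,x)$. By Lemma 2.5(i), $\Theta$ and $\Lambda$ are upper semicontinuous with compact convex values. Hence $\theta\in\Theta(x)\cap\Lambda(x)$, which proves the claim.

It follows that $A\cap S(C)\ne\emptyset$, and that every neighborhood of this set contains $s_k(Y_k)$ for large $k$.

Now let $u\in\check H^*(A)$ vanish on $A\cap S(C)$. Extend it to a class $\tilde u$ on some $N_\varepsilon$. By continuity, $\tilde u$ vanishes on a closed neighborhood of $A\cap S(C)$ in $N_\varepsilon$. So $(s_k|_{Y_k})^*\tilde u=0$ for large $k$. The homotopy $s_k(a,(1-t)\nu+te_1)$ joins $s_k|_{Y_k}$ to $p_k$ within $N_\varepsilon$. Thus $p_k^*(u|_M)=0$, and so $u|_M=0$. Theorem 4.2 gives $u=0$. $\square$

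**Corollary 4.4.** *Let $K$ be hole-free and let $f$ be invex with respect to any kernel. The following are equivalent:*

(a) *$E(C)$ is nonempty and compact for every cone map $C$;*

(b) *$E$ is nonempty and compact;*

(c) *$E_I$ is nonempty and compact whenever $|I|\le n$.*

*In that case, each component of $E$ meets every $E(C)$ and contains exactly one component of every $E_I$. For pseudoinvex $f$, the same statements hold with $S(C)$ in place of $E(C)$.*

*Proof.* Theorem 3.4 gives the equivalence of (b) and (c), and (b) is a special case of (a). Under (b), the set $S(C)$ is a closed subset of $E$, and every component of $E$ is a block. Apply Theorem 4.3, and Theorem 4.2 in degree zero. For invex $f$, Theorem 3.1 gives $S(C)=E(C)$. $\square$

*Example 4.5.* Let $Z\subset R^k$ be the nonempty compact zero set of a polynomial $h\ge0$. A polynomial has finitely many critical values, so there is $c>0$ such that $h$ has none in $(0,c)$. Put
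$$F(u,s)=h(u)+(h(u)+e^s-c)^2.$$
At a critical point of $F$, we have $h(u)=c-e^s<c$ and $\nabla h(u)=0$. Hence $h(u)=0$ and $F=0$. So $F$ is invex, with kernel $(F(x)-F(y))\nabla F(y)/\|\nabla F(y)\|^2$, taken to be $0$ when $\nabla F(y)=0$.

For $a_1,\dots,a_m\in R^l$, the functions
$$f_i(u,s,v)=F(u,s)+\|v-a_i\|^2$$
are invex on $R^{k+1+l}$ for a common kernel: append the difference of the $v$ coordinates to the kernel of $F$. None of them is coercive, and
$$E=Z\times\{\log c\}\times\operatorname{co}\{a_1,\dots,a_m\}.$$
If $Z$ is a union of several disjoint circles, then $E$ is disconnected and each component has Euler characteristic zero. Nevertheless, for every cone map $C$, the intersection of $E(C)$ with each component has nonzero first cohomology.

*Remark 4.6.* Corollary 4.4 gives a necessary and sufficient condition for the conclusion of [1, Section 4] to hold for all cone maps, with no affinity, skewness, openness, or continuity of the kernel. Theorems 3.4 and 3.5 are the counterpart of Deng's theorem [5] for pseudoinvex problems: subproblems with up to $n$ objectives take the place of single objectives. Our results do not cover the case, allowed for convex objectives in [1, Theorem 4.1], in which one particular cone map satisfies a coercivity condition while $E$ has no compact component.
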